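\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tcut}{\tau_{\mathrm{cut}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Refine}{\textsc{Refine}}

\begin{document}

\title{Gossip with Noisy Side Information: An Approximate Min-Cut Theorem for Bidirectional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In gossip with correlated data every receiver is also a relay, so it can use its side information to help others before it can decode. This turns gossip into a source coding problem with many helpers on an arbitrary graph. We prove an approximate min-cut theorem for this problem in the limit of long blocks. We assume that links have equal rates in both directions, that packets may depend on their recipient, that the observations are independent given the source, and that all nodes must decode. The optimal stopping time is then within a factor $O(\log 2m)$ of the cut-set bound. Here $m$ is the least number such that any $m$ nodes can tell the source symbols apart with constant advantage, and the implied constant depends only on the source distribution. If every node sees the source through a fixed channel with distinct rows, the gap is a constant on every such network.

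We also show that the logarithm is necessary, even for a binary source on a path and arbitrary interactive protocols. The theorem fails if any one of equal rates, conditional independence or decoding at all nodes is dropped.
\end{abstract}

\section{Introduction}
Suppose that a source must reach all nodes of a network and that every node already holds a noisy version of it. Haeupler, Cohen, Avin and M\'edard~\cite{HCAM} analyzed network coded gossip for this task. In their protocol a node decodes once it has collected enough equations to cover its own conditional entropy. Side information is used for decoding only and never affects a packet.

This can be far from optimal. Take uniform gossip on two cliques of $n/2$ nodes joined by one edge, and give each node an independent noisy copy of the source. If packets ignore side information, a constant number of bits per sample must cross the bridge, which is active in an $O(1/n)$ fraction of the rounds. Yet the far clique as a whole knows the source almost perfectly.

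The cut-set bound only asks that each set of nodes receive what its members \emph{jointly} lack. It thus treats the pooling of side information as free. Pooling, however, must use the same links, and it spends capacity on noise that nobody wants to decode. We determine how large this cost can be in bidirectional networks with conditionally independent observations.

\subsection{Related Work}

{\em Source Coding with Helpers:}\ The Slepian--Wolf theorem~\cite{SW} extends to multicast networks~\cite{Ho}, and the cut-set bound stays tight with side information at terminals that only receive~\cite{BE}. Side information at nodes that transmit is much harder. The case of one helper is solved~\cite{AK}, while two helpers already call for structured codes~\cite{KM}. Gel'fand and Pinsker~\cite{GP} treated conditionally independent helpers with one-way links to a single decoder; see also the CEO problem~\cite{BZV}. For general networks, Bakshi and Effros~\cite{BE} gave an achievable region, and Cohen, Avestimehr and Effros~\cite{CAE} gave inner and outer bounds that meet on some families. Relay networks with degraded channels and degraded side information are solved in~\cite{GEGP}. We know of no earlier approximation guarantee for many noisy helpers on an arbitrary graph.

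\vspace{0.1cm}
{\em Gossip and In-Network Computation:}\ Algebraic gossip is due to~\cite{DMC}, and the analysis in~\cite{HCAM} builds on~\cite{Hae}. Aggregation along trees has been compared with cut-set bounds for threshold functions~\cite{KK} and for sums~\cite{ZS}. Our decomposition of the network uses the spanning tree argument of Goemans and Williamson~\cite{GW} for monotone cut requirements.

\vspace{0.1cm}
{\em Communication Complexity:}\ We use amortized equality testing~\cite{FKNN,HPZZ}, combined with hashing into buckets as in protocols for set intersection~\cite{BCKWY}. Our lower bound for the path sums information over scales, following the work on the coin problem in~\cite{BGW,BGLWWZ}. Our main converse lemma is related in spirit to~\cite{BGMNW,LHV}. Its new feature is a source that knows the answer and takes part in the conversation.

\subsection{Our Contributions}

Let $\tau^*$ be the optimal stopping time, normalized by block length and packet size, and let $\tcut$ be its cut-set lower bound. Our main result, Theorem~\ref{thm:main}, is that
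\[
\tcut\le\tau^*\le C\log(2m)\,\tcut
\]
when the network is bidirectional, the observations are conditionally independent and all nodes decode. The constant $C$ depends only on the source distribution. The pooling number $m$ is at most the number of nodes, and it is constant for a fixed noise channel with distinct rows. The channels may differ between nodes, and the link rates and entropies may span any number of scales. The proof gives an interactive protocol that turns noise into erasures at a cost proportional to conditional entropy. As a consequence, uniform gossip with a fixed such channel supports constant throughput on every connected graph (Corollary~\ref{cor:uniform}).

Theorem~\ref{thm:path} shows that the factor $\log(2m)$ is necessary in the worst case. Theorem~\ref{thm:need} shows that none of the three hypotheses can be dropped.

Our results concern the leading term of the stopping time for long blocks. Unlike the protocol of~\cite{HCAM}, ours knows the link rates and addresses each packet to its recipient.

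\section{Network and Information Model}\label{sec:model}

\subsubsection{Network and Communication Model}
There is a set $V$ of $n$ nodes. As in~\cite{HCAM}, an oblivious network model supplies a random set of active directed edges for every round, independently of the data and the protocol. We assume that the fraction of rounds in which $(u,v)$ is active converges in probability to a \emph{rate} $c(u,v)$, and that the edges of positive rate form a strongly connected graph. We write $c(S)$ for the total rate entering a set $S$.

An active edge carries one packet of $s$ bits, which may depend on the recipient. In~\cite{HCAM} a node sends the same packet to all recipients. If no node has more than $\Delta$ possible recipients, that model simulates ours with packets $\Delta$ times as long. Our lower bounds hold in both models.

\subsubsection{Source and Side Information}
The source $X=(X_1,\ldots,X_k)$ takes $K\ge2$ values, each with probability at least $p_{\min}>0$. The finite random variable $Y_v$ denotes everything that node $v$ starts with. Each message $X_j$ is a function of some $Y_v$. The data $(\bX,\bY_V)$ consist of $l$ i.i.d.\ samples, and every node must output $\bX$. We put $h(S)=H(X|Y_S)$. Logarithms are binary.

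\begin{definition}
The side information is \emph{noisy} if the $Y_v$ are independent given $X$. In that case let $W_v$ be the channel from $X$ to $Y_v$, and let
\[
Z(S)=\max_{x\ne x'}\prod_{v\in S}\sum_y\sqrt{W_v(y|x)W_v(y|x')}.
\]
The \emph{pooling number} $m$ is the least integer such that $Z(S)\le1/2$ whenever $|S|=m$.
\end{definition}
Since $Z(V)=0$, we have $m\le n$. Giving messages to nodes preserves conditional independence, and the messages may be arbitrarily correlated with each other.

\subsubsection{The Encoding and Decoding Schemes}
A packet may be any function of what its sender has seen. Protocols may depend on the rates and on the distribution of the data.

\begin{definition}
Let $\tau^*$ be the infimum of all $\tau$ for which some protocols let all nodes decode within $\tau l/s$ rounds, with probability tending to one as $l\to\infty$. Let
\[
\tcut=\max_{\emptyset\ne S\ne V}\frac{h(S)}{c(S)}.
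\]
\end{definition}
Fano's inequality gives $\tau^*\ge\tcut$. Public coins do not change $\tau^*$, since they can be fixed by averaging.

A \emph{static protocol} runs in synchronous steps. In each step a string of bounded length may be sent over every edge of positive rate. The following standard pipelining argument lets us work with such protocols.

\begin{lemma}\label{lem:static}
Suppose there are static protocols for $l$ samples that have $l^{o(1)}$ steps and error probability $o(1)$, and that send at most $(\tau c(u,v)+o(1))l$ bits over each $(u,v)$ in expectation. Then $\tau^*\le\tau$.
\end{lemma}
\begin{proof}
Making all strings self-delimiting adds $o(l)$ expected bits. Fix $\eta>0$ and a length $l_0$ for which the error is at most $\eta$ and the loads are at most $(\tau+\eta)c(u,v)l_0$. Let $R$ be the number of steps. Split the data into $\lceil R/\eta\rceil$ batches, each of $N$ blocks of length $l_0$, and use independent coins for each block. Start one new batch per phase, and let every running batch perform one step per phase.

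No step occurs twice in a phase. By the law of large numbers, as $N\to\infty$ every phase fits into $(\tau+2\eta)l_0N/s$ rounds with probability tending to one. All phases together take at most $(1+\eta)(\tau+2\eta)l/s$ rounds.

With probability tending to one, every node now has all but a $2\eta$ fraction of the blocks right. This leaves it $2^{\eta'l}$ candidates, where $\eta'\to0$ with $\eta$. A holder of each message sends a random hash of $2\eta'l$ bits of it along a spanning arborescence, and all nodes decode. Now let $\eta\to0$.
\end{proof}

We also need one known result on two-party communication.

\begin{lemma}[\cite{HPZZ}]\label{lem:eq}
Two players with public coins, each holding $b$ strings, can decide which of the $b$ corresponding pairs are equal using $O(b+E)$ bits and $O(\log 2b)$ rounds. The probability of any error is at most $2^{-E}$.
\end{lemma}
We always take $E=\log^2l$.

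\section{Bidirectional Network Models}\label{sec:bidir}

\begin{definition}
A network model is \emph{bidirectional} if $c(u,v)=c(v,u)$ for all $u,v$. We then write $c_e$ for the rate of the undirected edge $e$.
\end{definition}
Examples are uniform EXCHANGE gossip on any undirected graph, i.i.d.\ random matchings, and ergodic edge-Markovian undirected graphs. In this section we organize such a network into a hierarchy of groups, in which better informed groups use thinner links.

Assume that the side information is noisy. Let $g(S)$ be the value of $H(X|Y_S)$ when $X$ is uniform and the channels are unchanged. The source distribution is a mixture in which the uniform distribution has weight $Kp_{\min}$. Revealing the mixture component shows that $h\ge Kp_{\min}\,g$. Thus
\begin{equation}\label{eq:g}
g(S)\le\tau_0\,c(S),\qquad \tau_0=\tcut/(Kp_{\min}).
\end{equation}
Until the proof of Theorem~\ref{thm:main} we take $X$ to be uniform.

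\begin{lemma}\label{lem:forest}
There are random edge weights $r_e\ge0$, supported on a forest and with finitely many outcomes, such that $\E r_e\le2\tau_0c_e$ and the following always holds. For every $\theta\ge0$, every component $S$ of $(V,\{e:r_e>\theta\})$ has $g(S)\le\theta$.
\end{lemma}
\begin{proof}
Run Kruskal's algorithm on any ordering of the edges of positive rate. When $e$ joins two clusters $A$ and $B$, set $r_e=\max\{g(A),g(B)\}$. All other weights are zero.

Let $S\ne V$ be a component as in the statement, and let $e$ be the first selected edge that leaves $S$. One of its two clusters lies inside $S$. Since $g$ is nonincreasing, $g(S)\le r_e\le\theta$. For $S=V$ we have $g(V)=0$.

By the minimax theorem it remains to find, for any prices $w_e\ge0$, an ordering with $\sum w_er_e\le2\tau_0\sum w_ec_e$. Order the edges by price. Let $\mathcal P_z$ be the set of clusters once all edges of price at most $z$ have been processed. Selecting $e$ lowers the sum of $g$ over the clusters by at least $r_e$. Hence
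\[
\sum_{e:\,w_e>z}r_e\le\sum_{S\in\mathcal P_z}g(S)\le2\tau_0\sum_{e:\,w_e>z}c_e .
\]
Integrating over $z\ge0$ finishes the proof.
\end{proof}

Let $\mu_S$ be the posterior distribution of $X$ given $Y_S$. We have
\begin{equation}\label{eq:Z}
g(S)\le3KZ(S),\qquad Z(S)\le K\sqrt{g(S)}.
\end{equation}
The first bound follows by applying $\log(1+\sum a_x)\le3\sum\sqrt{a_x}$ to the ratios $a_x=\mu_S(x)/\mu_S(X)$ for $x\ne X$. For the second, the product that defines $Z(S)$ equals $K\,\E\sqrt{\mu_S(x)\mu_S(x')}$, and $\mu_S(x)\mu_S(x')\le1-\max\mu_S\le H(\mu_S)$.

Fix an outcome of Lemma~\ref{lem:forest} and put
\begin{gather*}
\theta_j=\frac{2^{-j}}{6K^5},\qquad F_j=\{e:r_e>\theta_j\},\\
M=2m\lceil\log(3K/\theta_0)\rceil .
\end{gather*}

\begin{lemma}\label{lem:hier}
There is a partition of $V$ into \emph{base groups} of fewer than $M$ nodes, and a binary forest of \emph{merges} $S=A\cup B$ whose leaves are the base groups. Every set in this hierarchy has a \emph{leader}, every merge has a \emph{level} $j\ge1$, and the following hold.
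\begin{enumerate}
\item Each base group has a route in $F_0$ that starts at its leader and visits all its members. These routes together use each edge at most twice.
\item A merge of level $j$ has $g(A),g(B)\le2\theta_j$. Its leader is that of $A$, and a route in $F_j$ joins the leaders of $A$ and $B$. The routes of level $j$ together use each edge at most $12$ times.
\item On the way from a base group to its root, levels never decrease and each occurs at most three times. Every root has $g=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $Z$ is submultiplicative on disjoint sets. By \eqref{eq:Z}, any $M/2$ nodes therefore have $g\le\theta_0$. Likewise, a union of four disjoint sets with $g\le\theta\le\theta_0$ has $g\le3K^5\theta^2\le\theta/2$.

For each tree of $(V,F_j)$ fix a tour that uses every edge twice, and order its nodes by first visit. To \emph{cut a list at size $a$} means to split it into consecutive runs of $a$ to $2a-1$ items. A list of fewer than $a$ items stays whole. Different runs span disjoint pieces of the tour.

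The base groups, which are the groups of level $0$, arise by cutting the nodes of each tree of $F_0$ at size $M/2$. For $j\ge1$, list the groups of level $j-1$ within each tree of $F_j$ in the order of their leaders, and cut at size $4$. The union of a run is a group of level $j$. Form it by at most six merges, of depth at most three, routed along the run's piece of the tour.

A group of level $j$ is either a whole tree of $F_j$ or is covered by the first paragraph. In both cases $g\le\theta_j$. For large $j$ we have $F_j=\{e:r_e>0\}$, and eventually each of its trees is a single group. These groups are the roots. They have $g=0$ by Lemma~\ref{lem:forest}.
\end{proof}

\section{Stopping Times with Noisy Side Information}\label{sec:upper}

\begin{theorem}\label{thm:main}
For every bidirectional network model with noisy side information of pooling number $m$,
\[
\tcut\le\tau^*\le C\log(2m)\,\tcut ,
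\]
where $C$ is bounded by a fixed polynomial in $1/p_{\min}$.
\end{theorem}

\begin{corollary}\label{cor:uniform}
Fix the source distribution and a channel $W$ with distinct rows. Let every node observe $X$ through an independent copy of $W$, in addition to any messages it holds. Then $\tau^*=O(1)$ in the uniform EXCHANGE model on every connected graph.
\end{corollary}
\begin{proof}
Here $m=O(1)$, and $h(S)\le Kg(S)$ decays exponentially in $|S|$ by \eqref{eq:Z}. If $S\ne V$, some member of $S$ has a neighbor outside $S$ and at most $|S|-1$ neighbors inside. Hence $c(S)\ge1/|S|$ and $\tcut=O(1)$.
\end{proof}

We write $\lesssim$ for inequality up to a factor polynomial in $K$. To prove the theorem, we must carry out a merge of level $j$ with $\lesssim\theta_j$ bits per sample. The leaders cannot afford to exchange posteriors. They cannot even name the samples that they doubt, since naming a $\theta_j$ fraction costs $\theta_j\log(1/\theta_j)$ bits per sample. They also cannot discard information, because a higher merge may have a far smaller budget.

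We therefore compute posteriors on demand, one bit of precision at a time. Requests go to random buckets of samples, so that no sample is named. This also raises the precision of samples that did not need it. The excess does not build up along the hierarchy, because two confident posteriors that agree give twice as many bits of precision as they each have.

\subsection{The Protocol}

Every set $S$ of the hierarchy keeps a counter $t$ for each sample, initially $0$. The call $\Refine(S,I)$ raises the counter of each sample in $I$ by one. When it returns, the leader of $S$ holds for each of these samples an \emph{estimate}: a probability vector within $\ell_1$ distance $2^{-t}$ of $\mu_S$. The protocol starts with one call at each root, on all samples.

\subsubsection{Base Groups}
For a given sample let
\[
\rho_v(x)=\log\frac{\max_{x'}W_v(Y_v|x')}{W_v(Y_v|x)}\in[0,\infty].
\]
In a \emph{pass} with parameter $\nu$, each member clips these numbers at $M2^\nu$ and rounds them down to multiples of $2^{-\nu}/M$. The sums $\sigma(x)$ are accumulated along the route. The leader orders passes with $\nu=1,2,4,\ldots$, continuing from earlier calls, until
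\[
\nu\ge t+\log(2K)\quad\text{and}\quad\min_x\sigma(x)\le M2^{\nu-1}.
\]
Its estimate is proportional to $2^{-\sigma}$.

If no term of $\sigma(x)$ was clipped, the weight of $x$ has relative error at most $2^{-\nu}$. Otherwise both its true and its computed weight are at most $2^{-\nu}$ times the largest computed weight. So the estimate has error at most $2K2^{-\nu}\le2^{-t}$.

All passes up to $\nu$ cost $\lesssim\nu\log M$ bits per edge. The second stopping condition holds once $2^{\nu-1}\ge\sum_v\rho_v(X)/M$, and $\E\rho_v(X)\le\log K$. If $t$ is the final counter, the expected cost per sample and edge is thus
\begin{equation}\label{eq:base}
\lesssim(1+\E t)\log(2m).
\end{equation}

\subsubsection{Labels and Reports}
Consider a merge $S=A\cup B$, and call the leaders of $A$ and $B$ Alice and Bob. The two children are always refined together, so for each sample they have a common counter $u$. By conditional independence,
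\[
\mu_S=\frac{\mu_A\mu_B}{q},\qquad q=\langle\mu_A,\mu_B\rangle ,
\]
with the product taken pointwise. Put $\phi=\log(1/q)$. Since $q\ge\mu_A(X)\mu_B(X)$, a merge of level $j$ satisfies
\begin{equation}\label{eq:phi}
1-q\le\phi,\qquad \E\phi\le g(A)+g(B)\le4\theta_j .
\end{equation}

Suppose that $t\ge1$ and $u\ge t/2+2$, so that $u\ge3$. If Alice's estimate is within $3\cdot2^{-u}$ of a point mass $\delta_x$, her \emph{label} is $x$ and her \emph{report} is $\alpha=\delta_x$. Otherwise her label is a star, and $\alpha$ is her estimate rounded to a probability vector with entries in $(2^{-u}/K)\mathbb Z$, each entry moving by at most $2^{-u}/K$. Bob's label and his report $\beta$ are defined in the same way. Each report is within $4\cdot2^{-u}$ of the true posterior.

A sample is \emph{calm} if both labels are the same symbol $x$, and \emph{disputed} otherwise. It is \emph{settled} if it is calm or if $\langle\alpha,\beta\rangle\ge2^{t-u+4}$.

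\begin{lemma}\label{lem:local}
(a) If $1-q\le2^{-u}$, the sample is calm. (b) If $u\ge t+5+\phi$, it is settled. (c) If it is settled, then $\alpha\beta/\langle\alpha,\beta\rangle$ is within $2^{-t}$ of $\mu_S$.
\end{lemma}
\begin{proof}
(a) Each of $\mu_A$ and $\mu_B$ has an entry of size at least $q$, so both labels are symbols. Different symbols would force $q\le2\cdot2^{-u}$.

(b) We have $\|\alpha\beta-\mu_A\mu_B\|_1\le8\cdot2^{-u}$. Hence $\langle\alpha,\beta\rangle\ge q-8\cdot2^{-u}\ge2^{t-u+4}$.

(c) By the same inequality, the error after normalizing is at most $16\cdot2^{-u}/\langle\alpha,\beta\rangle$. This covers the second way of being settled. If the sample is calm with label $x$, then $\mu_A(x),\mu_B(x)\ge1-2^{1-u}$. So $q\ge9/16$ and $\|\mu_S-\delta_x\|_1\le2\cdot4^{1-u}/q\le4^{2-u}\le2^{-t}$.
\end{proof}

\subsubsection{Merges}
At a merge, $\Refine(S,I)$ first raises $t$ on $I$. It then refines the children on the samples of $I$ with $u<t/2+2$, until there are none. After that it repeats the following \emph{trial} until $I$ is empty. Let $D$ be the current number of disputed samples in $I$.

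\emph{Step 1.} The players find a number $b$ with $10D\le b=O(D+\log^2l)$. Starting from $b=\lceil\log^2l\rceil$, they hash $I$ into $b$ buckets with public coins. They compare their label strings in each bucket by Lemma~\ref{lem:eq}, counting Alice's and Bob's stars as different symbols. They double $b$ until at most $b/100$ buckets differ. This happens at the latest when $b\ge100D$. If $b<10D$, then any $\lceil b/10\rceil$ disputed samples occupy more than $0.09b$ buckets in expectation. By McDiarmid's inequality, stopping then has probability $e^{-\Omega(b)}$.

\emph{Step 2.} They hash $I$ afresh into $b$ buckets. For each bucket, each player announces whether it has zero, one or more stars there. If both have at most one, they run $K^2$ equality tests on their label strings, one for each way of replacing their stars by symbols. They also test whether the stars are at the same position. The tests for all buckets are done together by Lemma~\ref{lem:eq}.

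\emph{Step 3.} Suppose that some replacement makes the strings equal. Then all positions without a star are calm. At a position where only one player has a star, that player reads the other's label off the successful replacement, and so knows both reports. At a position where both have a star, Bob sends his report. They can now check whether all samples in the bucket are settled, and they exchange their verdicts. If so, the bucket is \emph{closed}.

\emph{Step 4.} The samples in closed buckets leave $I$, and Alice takes $\alpha\beta/\langle\alpha,\beta\rangle$ as their estimate. She can do this because she either knows both reports or has $\alpha=\delta_x$, in which case the result is $\delta_x$. Both children are refined on the remaining samples.

\smallskip
Apart from the reports, a trial costs $\lesssim D+\log^2l$ bits. Bob encodes a report by its difference from the last report that he sent for the same sample. If that one was sent at counter $u'$, the two differ by at most $8\cdot2^{-u'}$, so this takes $\lesssim1+u-u'$ bits. For the first report put $u'=0$.

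The sets $I$ passed to a group are determined by the public coins and by the \emph{control bits} of the merges above it. These are the numbers $b$ and one bit per bucket saying whether it closed. Every control bit is forwarded once along each route below its merge, so all participants know $I$.

\subsection{The Analysis}

We analyze the run up to the first \emph{failure}, by which we mean a wrong equality test or a premature stop in Step 1.

Fix a sample and a path $S_0\supset S_1\supset\cdots\supset S_d$ from a root to a base group. Let $t_a$ be the final counter of the sample at $S_a$, so that $t_0=1$. For $a<d$ let $q_a$ and $\phi_a$ refer to the merge $S_a$. Put $w_a=t_{a+1}$ if the sample is disputed in some trial at one of $S_0,\ldots,S_a$. Otherwise put $w_a=0$, and let $w_{-1}=0$.

\begin{lemma}\label{lem:count}
For every realization of the data, the expectations over the coins of the trials satisfy
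\[
\E w_a=O\Big(\sum_{a'\le a}(10/9)^{a-a'}\phi_{a'}\Big)
\]
and $\E t_d\le O(1)+\E w_{d-1}$, with absolute constants. Moreover, for a fixed instance, all counters of all samples are $O(\log l)$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Call it an \emph{accident} if the sample is settled in a trial but stays in $I$. This requires another disputed sample in its bucket. Given the past, that has probability at most $D/b\le1/10$.

We can therefore couple the run with independent sequences of i.i.d.\ Bernoulli$(1/10)$ bits, one sequence for each merge $S_a$. Each trial at $S_a$ in which the sample is settled reads the next bit, and an accident occurs only if that bit is one. Let $\Gamma_a(t)$ be the number of ones before the $t$-th zero, with $\Gamma_a(0)=0$. Every zero removes the sample from a call, so there are at most $\Gamma_a(t_a)$ accidents at $S_a$. For fixed $t$,
\[
\E\Gamma_a(t)=t/9,\qquad\E4^{\Gamma_a(t)}=(3/2)^t .
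\]

By Lemma~\ref{lem:local}(b), an increase of $u$ that is not an accident happens only while $u<t+5+\phi$. Hence
\begin{equation}\label{eq:crude}
t_{a+1}\le t_a+6+\lfloor\phi_a\rfloor+\Gamma_a(t_a).
\end{equation}
With probability $1-O(l^{-2})$ we have $\Gamma_a(t)\le t+\log l$ for all $t$. The depth and the possible values of $\phi$ do not depend on $l$. So \eqref{eq:crude} and a union bound prove the last claim.

Up to and including the first trial in which the sample is disputed at $S_a$, or throughout if there is none, we have the better bound $u\le\lceil t_a/2\rceil+2+\Gamma_a(t_a)$. Accordingly define
\[
\bar t_0=1,\qquad\bar t_{a+1}=\lceil\bar t_a/2\rceil+2+\Gamma_a(\bar t_a).
\]
Since $\bar t_a$ is independent of $\Gamma_a$,
\[
\E4^{\bar t_{a+1}}\le32\,\E3^{\bar t_a}\le32\,(\E4^{\bar t_a})^{4/5}.
\]
Thus $\E4^{\bar t_a}\le32^5$ for all $a$. Let $z_a=\bar t_{a+1}$ if $1-q_a>2^{-\bar t_{a+1}}$, and let $z_a=0$ otherwise. Then $z_a\le(1-q_a)4^{\bar t_{a+1}}$, so $\E z_a=O(\phi_a)$.

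Now define $\bar w_{-1}=0$ and
\[
\bar w_a=\bar w_{a-1}+\Gamma_a(\bar w_{a-1})+\lfloor\phi_a\rfloor+3\sum_{a'\le a}z_{a'} .
\]
We claim that $w_a\le\bar w_a$. If the sample is never disputed on the path, this is trivial, and the better bound gives $t_d\le\bar t_d$. Otherwise let $a^*$ be the least index at which it is disputed. The better bound gives $t_{a^*}\le\bar t_{a^*}$. It also shows that the first dispute at $S_{a^*}$ has $u\le\bar t_{a^*+1}$. By Lemma~\ref{lem:local}(a), $z_{a^*}=\bar t_{a^*+1}$. So \eqref{eq:crude} yields $w_{a^*}\le3z_{a^*}+\lfloor\phi_{a^*}\rfloor\le\bar w_{a^*}$. For $a>a^*$ the claim follows by induction from \eqref{eq:crude}, because $\Gamma_a$ is nondecreasing and $6\le3z_{a^*}$.

Finally, $\bar w_{a-1}$ is independent of $\Gamma_a$. Therefore
\[
\E\bar w_a\le\tfrac{10}{9}\,\E\bar w_{a-1}+O\Big(\sum_{a'\le a}\phi_{a'}\Big),
\]
which gives the bound on $\E w_a$. The bound on $\E t_d$ follows from $t_d\le\bar t_d+w_{d-1}$.
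\end{proof}

The next lemma shows that the remaining noise consists of erasures only.

\begin{lemma}\label{lem:erase}
If no failure occurs, then the leader of every root learns $\bX$. At every merge, each label in the last trial of a sample is either a star or the true symbol.
\end{lemma}
\begin{proof}
A root has $\mu_S=\delta_X$, and its estimate is within $1/2$ of this. That proves the first claim.

Every refinement of a child on a sample is followed by a trial on that sample at the parent. So the final estimate of a merge is the normalized product of the final reports of its children. If one of their labels is $x$, this estimate is $\delta_x$, and the final label of the merge is again $x$. By induction the estimate at the root is $\delta_x$, and hence $x=X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw the weights of Lemma~\ref{lem:forest} with public coins, build the hierarchy and run the protocol. Then pass $\bX$ down from the roots as follows. At a merge Alice already knows $\bX$. Bob tells her the number $D'$ of his final stars. By Lemma~\ref{lem:erase} he has at most $K^{D'}$ candidates. Alice sends a random hash of $\lceil D'\log K+\log l\rceil$ bits, which identifies $\bX$ with probability at least $1-1/l$. The leader of a base group sends $\bX$ to its members uncompressed.

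We abort if a counter exceeds $\log^2l$, which has probability $o(1)$ by Lemma~\ref{lem:count}. A call then makes $O(\log^2l)$ further calls. The depth is fixed, so the number of trials and of steps is polylogarithmic in $l$. A failure thus has probability $l^{-\omega(1)}$. We enforce the bound on the steps and cut all strings at $l^2$ bits, so that failed runs add $o(1)$ to the expected cost. The terms $\log^2l$ in the costs of the trials add up to $o(l)$.

Consider a merge $S_a$ of level $j$. A sample takes part in at most $t_a+t_{a+1}\le3t_{a+1}$ trials there, since each trial either removes it from a call or raises $u$. If it is never disputed, it is charged nothing. Otherwise its share of the trials, its reports and its share of the final hash cost $\lesssim w_a$ bits.

At most three merges $S_{a'}$ with $a'\le a$ have level $j+i$, and they have $a-a'\le3i+2$. By Lemma~\ref{lem:count} and \eqref{eq:phi}, averaging over the data gives
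\[
\E w_a=O\Big(\theta_j\sum_{i\ge0}(10/9)^{3i}2^{-i}\Big)=O(\theta_j).
\]
The control bits from higher merges add another geometric series. So a route of level $j$ carries $\lesssim\theta_j$ bits per sample. Also $\E t_d=O(1)$, so by \eqref{eq:base} the route of a base group carries $\lesssim\log(2m)$ bits per sample.

An edge $e$ lies in $F_0$ only if $r_e>\theta_0$, and $\sum_{j:\,e\in F_j}\theta_j\le2r_e$. By Lemma~\ref{lem:hier}, its load is $\lesssim r_e\log(2m)$ bits per sample, plus $o(1)$. Averaging over $r$ bounds the load by $\lesssim\tau_0c_e\log(2m)$, plus $o(1)$.

It remains to return to the true source distribution. The error bounds hold for every realization of the data. Given the data, each cost was bounded by a sum of nonnegative functions of single samples. The true law of a sample is at most $K$ times its law under uniform $X$, so the bounds on the expected costs grow by a factor of at most $K$. Lemma~\ref{lem:static}, \eqref{eq:g} and $K\le1/p_{\min}$ complete the proof.
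\end{proof}

\section{Characterizing the Gap to the Cut-Set Bound}\label{sec:lower}

We now show that the logarithm and the three hypotheses are needed. In all examples each edge is active independently in each round, with probability equal to its rate. One node, the source, holds $X$, and we let $n$ count the other nodes or the leaves, as stated. Given protocols that achieve $\tau$, we fix their coins and a typical edge sequence. This gives deterministic protocols with error $o(1)$ that send at most $(\tau c(u,v)+o(1))l$ bits over $(u,v)$, at fixed times.

Let $X$ be uniform on $\{\pm1\}$. Let every node other than the source observe $Y_v=XN_v$, where the $N_v$ are independent signs of mean $\epsilon\le1/2$, independent of $X$. Divide these nodes into parts $P_j$ of size at most $1/\epsilon$, and choose \emph{cores} $C_j\subseteq P_j$. Let $\Pi$ consist of all packets sent between different parts or to or from the source, together with the output of one fixed node other than the source. Put
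\[
J_j=I(\Pi;\bY_{C_j}\mid\bX).
\]
This measures how much the protocol reveals about the \emph{noise} in a core. The next lemma says that it must reveal a lot if the source says little.

\begin{lemma}\label{lem:converse}
Suppose that the source sends at most $\delta l$ bits and that the fixed node decodes with probability $1-o(1)$. Then for $0<p\le1/100$,
\begin{multline*}
\frac{\delta}{p}+o(1)\ge\log\frac1p\\
-O(\epsilon^2)\sum_j\Big[|P_j|\Big(\frac{J_j}{l}+p\Big)+\sqrt{|P_j|\,|P_j\setminus C_j|}\Big],
\end{multline*}
with an absolute implied constant.
\end{lemma}
\begin{proof}
For a candidate transcript $\pi$, let $R_j^\pi$ be the set of inputs on which part $j$ acts as $\pi$ prescribes, provided that it receives what $\pi$ prescribes. Put
\begin{gather*}
f_j^\pi(x)=\Pr[\bY_{P_j}\in R_j^\pi\mid\bX=x],\\
G(\pi)=2^{-l}\sum_x\prod_jf_j^\pi(x).
\end{gather*}
For fixed inputs, a transcript consistent with all parts is determined by the bits of the source. Hence $\sum_\pi G(\pi)\le2^{\delta l}$, and Jensen's inequality gives $\E\log G(\Pi)\le\delta l-H(\Pi)$. A pair $(x,\pi)$ that occurs has probability $2^{-l}\prod_jf_j^\pi(x)$. Since $H(\bX|\Pi)=o(l)$, we obtain
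\[
\E\log\sum_x\prod_j\frac{f_j^\Pi(x)}{f_j^\Pi(\bX)}\le\delta l+o(l).
\]
Let $\xi$ have i.i.d.\ Bernoulli$(p)$ entries, independent of $(\bX,\Pi)$. Let $\bX^\xi$ be $\bX$ with the signs flipped where $\xi_i=1$. By the Gibbs variational inequality, the left side is at least
\begin{equation}\label{eq:gibbs}
lp\log\frac1p+\sum_j\E\log\frac{f_j^\Pi(\bX^\xi)}{f_j^\Pi(\bX)}.
\end{equation}

Fix a part $P=P_j$ with core $C$, and use natural logarithms from here on. For sample $i$ let
\[
\Lambda_i=\prod_{v\in C}\frac{1-\epsilon N_{v,i}}{1+\epsilon N_{v,i}},
\]
and let $\Lambda_i'$ be the same product over $P\setminus C$. Then $\E\Lambda_i=1$, and $1/9\le\Lambda_i\le9$ because $|P|\le1/\epsilon$. Given $(\bX,\Pi)$, the input of the part has its law given $\bX$, conditioned on lying in $R_j^\Pi$. Therefore
\[
\frac{f_j^\Pi(\bX^\xi)}{f_j^\Pi(\bX)}=\E\Big[\prod_{i:\,\xi_i=1}\Lambda_i\Lambda_i'\;\Big|\;\bX,\Pi,\xi\Big].
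\]

To bound this from below we couple $\xi$ with the noise. Put
\[
\bar\Lambda_i=\E[\Lambda_i\mid\bX,\Pi,N_{C,<i}],\qquad U_i=\Lambda_i/\bar\Lambda_i\le81 .
\]
Given all the data, draw the $\xi_i$ independently with means $pU_i$. The mean of $\xi_i$ given $(\bX,\Pi,N_{C,<i},\xi_{<i})$ is exactly $p$. So $(\bX,\Pi,\xi)$ has the same law as before. Apply the Donsker--Varadhan inequality to the new conditional law of the noise given $(\bX,\Pi,\xi)$. It shows that the $j$-th term of \eqref{eq:gibbs} is at least
\[
\sum_i\Big(p\,\E[U_i\ln(\Lambda_i\Lambda_i')]-\E\,d(pU_i\|p)\Big),
\]
where $d$ is the binary divergence. Applying $\ln y\le y-1$ to the second summand of $d$, and using $\E U_i=1$, gives
\[
\E\,d(pU_i\|p)\le p\,\E[U_i\ln U_i]+2p^2\Var U_i .
\]
So the $j$-th term is at least
\begin{equation}\label{eq:three}
p\sum_i\big(\E\ln\bar\Lambda_i+\E[U_i\ln\Lambda_i']-2p\Var U_i\big).
\end{equation}

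Changing one sign changes $\Lambda_i$ by $O(\epsilon)$. Hence $\Lambda_i$ is sub-Gaussian with variance proxy $\sigma^2=O(|P|\epsilon^2)$. In particular $\Var U_i\le81\Var\Lambda_i=O(|P|\epsilon^2)$.

A change of measure of divergence $D$ moves the mean of such a variable by at most $\sqrt{2\sigma^2D}$. By the chain rule for mutual information,
\[
\sum_i\E(\bar\Lambda_i-1)^2=O(|P|\epsilon^2J_j).
\]
On $[1/9,9]$ we have $\ln y\ge y-1-O((y-1)^2)$. Thus $\sum_i\E\ln\bar\Lambda_i\ge-O(|P|\epsilon^2J_j)$.

Finally, the absolute value of the mean of $\ln\Lambda_i'$ and its variance are both $O(|P\setminus C|\epsilon^2)$. By Cauchy--Schwarz,
\[
\E[U_i\ln\Lambda_i']\ge-O\big(\epsilon^2\sqrt{|P|\,|P\setminus C|}\big).
\]
Inserting the three estimates into \eqref{eq:three}, and the result into \eqref{eq:gibbs}, proves the lemma.
\end{proof}

\begin{theorem}\label{thm:path}
For all large $n$ there is a bidirectional path on $n+1$ nodes, with a uniform binary source and noisy side information, such that $m=\Theta(n/\log n)$, $\tcut=O(1)$ and $\tau^*=\Omega(\log m)$.
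\end{theorem}
\begin{proof}
The nodes are $0,1,\ldots,n$, and node $0$ is the source. The link $\{0,1\}$ has rate $1/n$ and all other links have rate $1$. Take $\epsilon^2=2\ln n/n$, so that $m=\Theta(\epsilon^{-2})$. By \eqref{eq:Z},
\[
h(\{1,\ldots,n\})\le6(1-\epsilon^2)^{n/2}\le6/n.
\]
Every other nonempty set without the source has $c(S)\ge1$. Hence $\tcut\le6$.

Suppose that some $\tau\le\log n$ is achievable. Apply Lemma~\ref{lem:converse} with $p=n^{-1/2}$ and $\delta=O(\log n/n)$. For large $n$ and $l$, the sum over $j$ in the lemma is at least $2\kappa n$, where $\kappa>0$ is an absolute constant. This holds for every admissible choice of parts and cores.

Fix an integer $\lambda\ge3$ with $\sqrt{2/\lambda}\le\kappa/2$, and let $L$ be one of the $\Omega(\log n)$ powers $\lambda,\lambda^2,\ldots$ not exceeding $1/\epsilon$. As parts take the intervals $(a,a+L]$ with $a$ in one residue class modulo $L$. Their cores are $C=(a+L/\lambda,\,a+L-L/\lambda]$. The at most two leftover pieces get empty cores. The terms of the sum that do not involve $J_j$ add up to at most $\kappa n/2+2L+\sqrt n\le\kappa n$. Hence $\sum_jJ_j\ge\kappa nl/L$.

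Let $\Pi_a$ be the traffic on the link $\{a,a+1\}$, with $\Pi_n$ empty. Write $b=a+L$ and $O=(\bX,\bY_{\le a},\bY_{>b})$, and put
\[
J(a,L)=I(\Pi_a,\Pi_b;\bY_C\mid O).
\]
All packets in $\Pi$ are functions of $(O,\Pi_a,\Pi_b)$. The output has entropy $o(l)$ given $\bX$, and $\bY_C$ is independent of $O$ given $\bX$. So the part $(a,b]$ has $J_j\le J(a,L)+o(l)$. Summing over the residue classes gives
\begin{equation}\label{eq:scale}
\sum_{a=0}^{n-L}J(a,L)\ge\kappa nl-o(l).
\end{equation}

We now show that different scales use different bits. Define
\begin{align*}
\Phi(a,L)&=H(\Pi_a\mid\bX,\bY_{\le a},\bY_{>a+L}),\\
\Psi(b,L)&=H(\Pi_b\mid\bX,\bY_{\le b-L},\Pi_{b-L},\bY_{>b}).
\end{align*}
Since conditioning reduces entropy,
\begin{align*}
I(\Pi_a;\bY_C\mid O)&\le\Phi(a,L)-\Phi(a,L/\lambda),\\
I(\Pi_b;\bY_C\mid O,\Pi_a)&\le\Psi(b,L)-\Psi(b,L/\lambda).
\end{align*}
The second line uses that $\Pi_a$ is a function of $\bX$, $\bY_{\le b-L/\lambda}$ and $\Pi_{b-L/\lambda}$. The left sides add up to $J(a,L)$. Summed over the scales, the first line telescopes for each fixed $a$, and the second for each fixed $b$. Thus
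\[
\sum_L\sum_aJ(a,L)\le2\sum_aH(\Pi_a)\le4n\tau l+o(l).
\]
Comparing with \eqref{eq:scale} gives $\tau=\Omega(\log n)$.
\end{proof}

\begin{theorem}\label{thm:need}
Each of the following occurs for a binary source with $p_{\min}\ge1/4$, while the other hypotheses of Theorem~\ref{thm:main} hold.
\begin{enumerate}
\item If the model is not bidirectional, $\tau^*/\tcut$ can be $\Omega(n)$ with $m=O(1)$.
\item The same is true if only one node must decode and $\tcut$ is taken over the sets that contain it.
\item Without conditional independence, $\tau^*/\tcut$ is unbounded on three nodes.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Take a hub with $n$ leaves, all observing $X$ with $\epsilon=1/2$, and put $\zeta=\sqrt3/2$. Edges from the hub to the leaves have rate $1$, and the reverse edges have rate $1/n$. The source is joined to the hub at rate $\zeta^n$.

Consider a set without the source. If it misses the hub, then $c(S)\ge1$. If it contains the hub and $j<n$ leaves, then $h(S)/c(S)\le6\zeta^jn/(n-j)\le6(j+1)\zeta^j$. For $j=n$ the ratio is at most $6$. So $\tcut=O(1)$.

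Apply Lemma~\ref{lem:converse} with singleton parts and the output of the hub. Each leaf is its own core, and the hub has an empty core. Given $\bX$ and the other inputs, $\Pi$ is determined by the bits that leaf $j$ sends. Hence $J_j\le\tau l/n+o(l)$. With $p=\zeta^{n/2}$ the lemma gives
\[
\tau\zeta^{n/2}\ge\frac n2\log\frac1\zeta-O(\tau+1),
\]
so $\tau=\Omega(n)$.

2) Lower the rates from the hub to the leaves to $1/n$, and let only the hub decode. The model is now bidirectional, and the same bounds apply.

3) Nodes $1$ and $2$ hold independent uniform vectors in $\mathbb F_2^d$, where $d\ge50$, and share a link of rate $1$. The source holds their inner product $X$ and is joined to node $1$ at rate $1/d$. Then $\tcut\le1$.

Suppose that $\tau=d/20$ is achievable. There are at most $2^{(d/10+1.1+o(1))l}$ transcripts $\pi$, including the output $x^\pi$ of node $1$. As in Lemma~\ref{lem:converse}, each defines a rectangle $R^\pi$ of inputs, and $\sum_\pi\Pr[R^\pi]\le2^{(0.05+o(1))l}$.

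Expand the indicator of $\bX=x^\pi$ in the characters of $\mathbb F_2^l$. By Lindsey's lemma, the product of a character of weight $w$ with the indicator of a rectangle has mean at most $2^{-dw/2}$ in absolute value. At most $2^{0.82l}$ characters have weight at most $l/4$. Hence
\[
\Pr[R^\pi,\ \bX=x^\pi]\le2^{-0.18l}\Pr[R^\pi]+2^{-dl/8}.
\]
Summing over $\pi$ shows that node $1$ succeeds with probability $o(1)$, a contradiction. Thus $\tau^*\ge d/20$.
\end{proof}

\end{document}
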